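# RANDOM CONDUCTORS: THE EXISTENCE OF AN EFFECTIVE COEFFICIENT

Claude

*Autonomous unpublished manuscript*

The mean temperature of a random conductor is governed by the epi-integral of its Dirichlet energies. We ask when this epi-integral is again a Dirichlet energy, i.e., when one deterministic coefficient yields the exact mean temperature for every source in a bounded Lipschitz domain of $\mathbb R^d$, $d\ge2$. For isotropic conductors, the randomness must reduce to a spatially constant factor. For anisotropic conductors close to the identity in $C^{d+3}$, the same is true when $d$ is odd and false when $d$ is even. For compactly supported random deformations of a homogeneous three-dimensional body, the undeformed conductivity can remain effective when the deformation gradient has Hölder exponent below $1/2$, but not above.

*Key words.* Epi-integral, random media, mean Green function, finite part, stochastic flows.

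**1. Introduction.** When the conductivity of a body is known only statistically, one usually settles for its mean temperature. Korf and Wets (2001, §2, Example 2) identify this mean as the minimizer of an epi-integral, which they approximate from samples by means of their ergodic theorem. The goal they describe is a deterministic heat equation, with an "effective coefficient," whose solution is the mean temperature. We ask when there is such a coefficient that serves for all heat sources.

Let $\Omega\subset\mathbb R^d$ be a bounded domain and $(\Xi,\mathcal S,P)$ a probability space. A *conductivity* is a measurable field of symmetric matrices with $\Lambda^{-1}I\le A\le\Lambda I$ for some $\Lambda$. We write $L_A=-\operatorname{div}A\nabla:H_0^1(\Omega)\to H^{-1}(\Omega)$ and $G_A=L_A^{-1}$. A *random conductivity* is a jointly measurable field $A(\xi,x)$ with $\Lambda$ independent of $\xi$. A deterministic conductivity $B$ is an *effective coefficient* of $A$ if
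$$E\{G_Ah\}=G_Bh\qquad\text{for all }h\in H^{-1}(\Omega).$$
The conjugate of the energy $\frac12\int A\nabla u\cdot\nabla u$ is $\frac12\langle h,G_Ah\rangle$, so this says that the epi-integral of the random energies is the energy of $B$.

Call $A$ *trivial* if $A(\xi,\cdot)=\lambda(\xi)B_0$ a.s., with $\lambda$ scalar and $B_0$ deterministic. Then $B_0/E\{1/\lambda\}$ is an effective coefficient. A simplified form of the results of §6 reads as follows.

THEOREM 1.1. *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain.*

(a) *An isotropic random conductivity $A=aI$ that has an effective coefficient is trivial.*

(b) *If $d$ is odd, there is $\varepsilon>0$ such that every random conductivity that has an effective coefficient and satisfies $\|A-I\|_{C^{d+3}(\mathbb R^d)}\le\varepsilon$ a.s. is trivial.*

(c) *If $d$ is even, then for every $k\in\mathbb N$ and $\varepsilon>0$ there is a nontrivial random conductivity with $\|A-I\|_{C^k(\mathbb R^d)}\le\varepsilon$ a.s. whose effective coefficient is $I$.*

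In (b), smallness can be dropped for analytic or stationary media with bounded derivatives up to order $d+3$ (Corollary 6.3). Some regularity is indispensable, and for one class of media we can say exactly how much.

DEFINITION 1.2. A *random deformation of class $C^m$* is a random $C^m$-diffeomorphism $\Phi$ of $\mathbb R^d$ that is the identity outside a deterministic compact set $K\subset\Omega$, and such that $(D\Phi)^{-1}$ and the derivatives of $\Phi$ of orders $1,\dots,m$ have a deterministic bound. Its conductivity is
$$A_\Phi=(\det D\Phi)\,(D\Phi)^{-1}(D\Phi)^{-\top}.$$

THEOREM 1.3. *Let $\Omega\subset\mathbb R^3$ be a bounded domain and $\alpha\in(0,1)$. Consider random deformations for which $\|D\Phi\|_{C^\alpha}$ has a deterministic bound and $I$ is the effective coefficient of $A_\Phi$. If $\alpha>1/2$, the identity is the only one. If $\alpha<1/2$, there is one with $A_\Phi$ nontrivial.*

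Theorems 6.4 and 6.5 extend this to all odd $d\ge3$. In mean square they leave no gap: the dividing line runs between $o(|z|)$ and $O(|z|)$ for a modulus of continuity.

That the mean equation is in general nonlocal is familiar in hydrology (Neuman and Orr 1993, Indelman and Abramovich 1994). Its large-scale behavior has been studied by Bourgain (2018), Kim and Lemm (2019) and Duerinckx et al. (2024). These works do not classify the media for which it is exactly local. The closest precursor is Cârstea (2026), who computes leading terms of the interior symbol of $E\{G_A\}$ for smooth scalar conductivities. The smooth scalar cases of Proposition 3.1 and Theorem 1.1(a) should be credited to that analysis; our argument for (a) requires only measurability. The anisotropic results are the main contribution. As Example 2 shows, interior symbols cannot yield them.

In odd dimensions the singular part of a Green function has a parity that separates it from the regular part. This idea goes back to Hadamard (1923); see also Kontsevich and Vishik (1995). We combine it in §4 with a positivity property of the regular part, proved in §3, and with a commutator argument modeled on Constantin et al. (1994). The nontrivial media come from a stochastic flow, built in §5, along which the Green function is a local martingale. Random diffeomorphisms were used as models of disorder by Blanc et al. (2007).

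Two questions remain open in odd dimensions. We do not know whether Theorem 1.1(b) holds for all smooth media without smallness. Nor do we know its optimal regularity for conductivities that are not deformations.

**2. Examples.** Three examples illustrate the mechanism and the role of the hypotheses.

EXAMPLE 1: A ROD. Let $\Omega=(0,1)$ and $R(x)=\int_0^xdt/a(t)$. On the diagonal the Green function is $R(x)-R(x)^2/R(1)$. If $b$ is an effective coefficient, then $1/b=E\{1/a\}$ by Proposition 3.1, and hence
$$E\{R(x)^2/R(1)\}=(E\{R(x)\})^2/E\{R(1)\}.$$
This is the case of equality in the Cauchy–Schwarz inequality. So $R(x)/R(1)$ is deterministic and $a$ is trivial. The first term of the Green function fixed $b$, and the second forced a variance to vanish. The proofs in odd dimensions follow this pattern.

EXAMPLE 2: A BODY WITHOUT BOUNDARY. Let $d\ge3$ and let $N$ be the fundamental solution of $-\Delta$. Take $\varphi\in C_c^\infty(\mathbb R^d)$ with $|\nabla\varphi|\le1/2$, a random vector $\theta$ uniform on the unit sphere, and $\Phi(x)=x+\varphi(x)\theta$. Since $|\varphi(x)-\varphi(y)|<|x-y|$ for $x\ne y$, the mean value property gives
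$$E\{N(\Phi x-\Phi y)\}=N(x-y).$$
By the change of variables in §3, the smooth medium $A_\Phi$ has effective coefficient $I$ on all of $\mathbb R^d$. On a bounded domain containing $\operatorname{supp}\varphi$, the operator $E\{G_{A_\Phi}\}-G_I$ has a smooth kernel, so its interior symbol vanishes. Rigidity in odd dimensions is therefore an effect of the boundary.

EXAMPLE 3: A TWO-PHASE COMPOSITE. Give the cells of a cubic lattice independent conductivities, equal to 1 or 2 with probability $1/2$. If $\Omega$ meets two cells, Theorem 1.1(a) shows that there is no effective coefficient, not even an anisotropic one. This does not conflict with homogenization theory, which concerns the limit of vanishing cell size.

**3. Green's operators.** We begin with a formula for the only possible effective coefficient.

PROPOSITION 3.1. *If $B$ is an effective coefficient of $A$, then for a.e. $x$ and all unit vectors $\theta$,*
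$$(B(x)\theta\cdot\theta)^{-1}=E\{(A(\xi,x)\theta\cdot\theta)^{-1}\}.$$

PROOF. Fix $\theta$ and $f\in C_c^\infty(\Omega)$, and let $h^\nu=-\operatorname{div}(f\theta\cos(\nu\theta\cdot x))$. For a deterministic $A$, put $g=f/(A\theta\cdot\theta)$ and $W=gA\theta-f\theta$, so that $W\cdot\theta=0$. Choose $g',W'\in C_c^\infty$ within $\varepsilon$ of $g,W$ in $L^2$, with $W'\cdot\theta=0$. For $v^\nu=\nu^{-1}g'\sin(\nu\theta\cdot x)$,
$$L_Av^\nu-h^\nu=-(\operatorname{div}W')\cos(\nu\theta\cdot x)+e^\nu,\qquad \limsup_\nu\|e^\nu\|_{H^{-1}}\le C\varepsilon .$$
The first term on the right tends to $0$ weakly in $L^2$, hence strongly in $H^{-1}$. Also $\langle h^\nu,v^\nu\rangle\to\frac12\int fg'$. Letting $\varepsilon\to0$ gives
$$\langle h^\nu,G_Ah^\nu\rangle\to\frac12\int\frac{f^2}{A\theta\cdot\theta}.$$
The left side is at most $\Lambda\int f^2$, so one may take expectations. It remains to vary $f$ and to let $\theta$ range over a countable dense set. □

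Write the Dirichlet Green function of $-\Delta$ on $\Omega$ as
$$G(x,y)=N(x-y)-H(x,y).$$
The *regular part* $H$ is smooth and symmetric on $\Omega\times\Omega$, and harmonic in each variable. For a distribution $T$ with compact support in $\Omega$, let $H(T,T)=\langle T\otimes T,H\rangle$.

LEMMA 3.2. *For $d\ge3$ and any bounded open set $\Omega$,*
$$H(T,T)\ge\int_{\mathbb R^d\setminus\overline\Omega}|\nabla(N*T)|^2 .$$
*In particular, $H(x,x)-2H(x,y)+H(y,y)>0$ for $x\ne y$.*

PROOF. Convolution with a radial mollifier of small support changes neither side, so assume $T\in C_c^\infty(\Omega)$. Let $v=N*T$, and extend $u=G_IT$ by zero. Then $\int|\nabla v|^2=\langle T,v\rangle$ and $\int\nabla v\cdot\nabla u=\langle T,u\rangle=\int|\nabla u|^2$. Hence
$$H(T,T)=\langle T,v-u\rangle=\int_{\mathbb R^d}|\nabla(v-u)|^2,$$
and $u$ vanishes outside $\Omega$. For $T=\delta_x-\delta_y$, the function $N*T$ is analytic and nonconstant on $\mathbb R^d\setminus\{x,y\}$, so the lower bound is positive. □

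A random deformation maps $\Omega$ onto itself and satisfies
$$\int A_\Phi\nabla(u\circ\Phi)\cdot\nabla(v\circ\Phi)=\int\nabla u\cdot\nabla v\qquad\text{for }u,v\in H_0^1(\Omega).$$
The Green function of $A_\Phi$ is thus $G(\Phi x,\Phi y)$. By continuity off the diagonal, $I$ is the effective coefficient of $A_\Phi$ if and only if
$$E\{G(\Phi x,\Phi y)\}=G(x,y)\qquad\text{for all }x\ne y\text{ in }\Omega.\tag{3.1}$$

**4. Expansions in odd dimensions.** In this section $d=2m+1\ge3$, and $\mathbb B_r$ is the open ball of radius $r$ about the origin. Let $\mathcal O_n$ be the span of the distributions
$$\partial^\beta(Y|x|^a),\qquad \deg Y+a-|\beta|=n,$$
where $Y$ is a homogeneous harmonic polynomial and $a\ge2-d$ is an odd integer. Each $S\in\mathcal O_n$ is homogeneous of degree $n$, is smooth off the origin, and satisfies
$$S(-x)=(-1)^{n+1}S(x).\tag{4.1}$$
If $n>-d$, it is a locally integrable function. Note that $\delta_0=-\Delta N\in\mathcal O_{-d}$.

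LEMMA 4.1. *Differentiation maps $\mathcal O_n$ into $\mathcal O_{n-1}$, and multiplication by a coordinate maps $\mathcal O_n$ into $\mathcal O_{n+1}$. Moreover, $\Delta:\mathcal O_{n+2}\to\mathcal O_n$ is bijective.*

PROOF. The first claim is clear. The second follows from Leibniz's rule and the decomposition $x_iY=Y'+|x|^2Y''$ with $Y',Y''$ harmonic. Next,
$$\Delta(Y|x|^{a+2})=(a+2)(a+d+2\deg Y)\,Y|x|^a,$$
and the factor is nonzero, so $\Delta$ is onto. A harmonic element of $\mathcal O_{n+2}$ is a homogeneous polynomial of degree $n+2$, which is incompatible with (4.1) unless it is zero. □

Let $\mathcal Q$ be the finite-dimensional space of real differential operators of order at most 2 with constant coefficients, and fix a norm on it. For $Q\in\mathcal Q$, let $T_Q$ be the distribution $\phi\mapsto(Q\phi)(0)$. The operator $L_A$ *frozen at* $y$ is $-A(y):\nabla^2-(\operatorname{div}A)(y)\cdot\nabla\in\mathcal Q$, where the colon denotes the entrywise scalar product.

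PROPOSITION 4.2: SIGN OF THE FINITE PART. *Given $\Lambda,\kappa\ge1$, there are $\varepsilon,C>0$ with the following property. Let $U\supset\mathbb B_1$ be a bounded open set such that $\mathbb B_\kappa\setminus U$ contains a ball of radius $1/\kappa$. Let $A$ be a $C^{d+3}$ conductivity on $\mathbb R^d$ with constant $\Lambda$, such that $A(0)=I$ and $|\nabla^jA|\le\varepsilon$ for $1\le j\le d+3$. With $G_A$ taken on $U$, define the distribution $u_Q$ by $\langle u_Q,f\rangle=(QG_Af)(0)$. Then*
$$u_Q=\sum_{n=-d}^2S_n+w_Q\quad\text{on }\mathbb B_{1/8},\qquad S_n\in\mathcal O_n,$$
*and the following hold.*

(a) *The derivatives of order at most 2 of the $S_n$ on the unit sphere, and the norm of $w_Q$ in $C^{2,1/2}(\mathbb B_{1/8})$, are bounded by $C|Q|$.*

(b) *$(Qw_Q)(0)\le0$, with equality only if $Q$ is a multiple of $L_A$ frozen at $0$.*

PROOF. Take $\varepsilon\le1/4$. All constants depend only on $d,\Lambda,\kappa$.

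*Step 1: The singular part.* Write $A=\sum_{j=0}^{d+2}A_j+R$, with $A_j$ the Taylor term of degree $j$. Thus $A_0=I$ and $|\nabla^iR|\le C\varepsilon|x|^{d+3-i}$ for $i\le d+3$. Write $T_Q=\sum_nT_n$, where $T_n\in\mathcal O_n$ vanishes unless $-d-2\le n\le-d$. By Lemma 4.1, the recursion
$$-\Delta S_n=T_{n-2}-\sum_{j=1}^{n+d}L_{A_j}S_{n-j},\qquad n=-d,\dots,2,$$
has a unique solution with $S_n\in\mathcal O_n$. The sum $S=\sum S_n$ lies in a fixed finite-dimensional space. It is linear in $Q$ and polynomial in the coefficients of the $A_j$, and it equals $N*T_Q$ when $A=I$. Hence $S-N*T_Q=O(\varepsilon|Q|)$ in that space.

By construction,
$$L_AS-T_Q=\sum_{n+j\ge3}L_{A_j}S_n+L_RS .$$
The terms of the sum have $j\ge1$ and are homogeneous of degree at least 1. The distribution $\nabla S$ has order at most 3, and $R$ vanishes at $0$ to order $d+3>3$. So $R\nabla S$ has no part concentrated at $0$. It is a function that is $O(|x|^2)$, with bounded second derivatives near $0$. Thus $L_AS-T_Q$ is a function that vanishes at $0$ and has Lipschitz constant $O(\varepsilon|Q|)$ on $\mathbb B_{1/2}$.

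*Step 2: The remainder.* Fix $\chi\in C_c^\infty(\mathbb B_{1/2})$ equal to 1 on $\mathbb B_{1/4}$, and put
$$\rho=T_Q-L_A(\chi S),\qquad w_Q=G_A\rho .$$
Denote by $\rho^\circ\in C_c^\infty(\mathbb B_{1/2})$ and $w^\circ$ the corresponding objects for $A=I$. By Step 1, $\rho(0)=0$ and $\|\rho-\rho^\circ\|_{\rm Lip}\le C\varepsilon|Q|$.

For $f\in C_c^\infty(U)$, the function $\phi=G_Af$ is of class $C^{d+3}$ in $U$, and
$$\langle\chi S,f\rangle=\langle L_A(\chi S),\phi\rangle=(Q\phi)(0)-\int fG_A\rho .$$
Hence $u_Q=\chi S+w_Q$. For $A=I$, this shows that $w^\circ=-\langle T_Q,H(x,\cdot)\rangle$ near $0$, where $H$ is the regular part for $U$. Therefore
$$(Qw^\circ)(0)=-H(T_Q,T_Q).\tag{4.2}$$

We have $\|\nabla w^\circ\|_{L^2}\le C|Q|$ and $|w^\circ|\le N*|\rho^\circ|\le C|Q|(1+|x|)^{2-d}$. Caccioppoli's inequality then gives $\int_{U\setminus\mathbb B_t}|\nabla w^\circ|^2\le C|Q|^2t^{2-d}$ for $t\ge2$. Since $|A-I|\le C\min(\varepsilon|x|,1)$, the choice $t=\varepsilon^{-1/2}$ yields $\|(A-I)\nabla w^\circ\|_{L^2}\le C\varepsilon^{1/4}|Q|$. Now
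$$L_A(w_Q-w^\circ)=\rho-\rho^\circ+\operatorname{div}((A-I)\nabla w^\circ).$$
The energy estimate and Sobolev's inequality bound $w_Q-w^\circ$ in $L^2(\mathbb B_1)$ by $C\varepsilon^{1/4}|Q|$. The interior Schauder estimate upgrades this to
$$\|w_Q-w^\circ\|_{C^{2,1/2}(\mathbb B_{1/8})}\le C\varepsilon^{1/4}|Q|.\tag{4.3}$$
This proves (a).

*Step 3: The sign.* Consider the bilinear form $q(Q,Q')=(Q'w_Q)(0)$, and let $L^0$ be $L_A$ frozen at $0$. First, $q(Q,L^0)=\rho(0)=0$. Second, $T_{L^0}=L_A\delta_0$, so for $Q=L^0$ the recursion gives $S=\delta_0$ and $\rho=0$. Thus $q(L^0,Q')=0$ as well. Consequently
$$q(Q,Q)=q(\tilde Q,\tilde Q),$$
where $\tilde Q=Q-tL^0$ and $t$ is chosen to make the second-order part of $\tilde Q$ traceless.

Suppose $\nabla(N*T_{\tilde Q})$ vanishes on a ball. By analyticity and decay, $N*T_{\tilde Q}$ is supported at $0$. Then $\tilde Q$ is a multiple of $\Delta$, and so $\tilde Q=0$. Lemma 3.2, together with compactness in $\tilde Q/|\tilde Q|$ and in the center of the exterior ball, gives $H(T_{\tilde Q},T_{\tilde Q})\ge c|\tilde Q|^2$ with $c>0$. By (4.2) and (4.3),
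$$q(\tilde Q,\tilde Q)\le(-c+C\varepsilon^{1/4})|\tilde Q|^2 .$$
For small $\varepsilon$ this is (b). □

For rough deformations, pointwise expansions are not available. The next lemma supplies one after integration in space. Fix a unit vector $\theta$, let $\partial=\theta\cdot\nabla$, and write $\|\cdot\|$ for the norm of $L^2(P\otimes dx)$.

LEMMA 4.3. *Let $v:\mathbb R^d\to\mathbb R^d$ be a random field of class $C^{m-1}$ whose derivatives of orders $0,\dots,m-1$ have a deterministic bound. Suppose that*
$$\|\partial^{m-1}v(\cdot+t\theta)-\partial^{m-1}v\|^2=o(|t|).$$
*Put $M_rv(x)=\frac12\int_{-1}^1v(x+sr\theta)\,ds$. Let $F$ be smooth with bounded derivatives and $\psi\in C_c^\infty(\mathbb R^d)$. Then there is a polynomial $p$ such that, as $r\downarrow0$,*
$$E\int\psi F(M_rv)\,dx=p(r^2)+o(r^{2m-1}).$$

PROOF. Call a function of $r$ *admissible* if it has the form on the right. By Taylor's formula, $M_rv=v_r+e_r$, where
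$$v_r=\sum_{2j\le m-1}\frac{r^{2j}\,\partial^{2j}v}{(2j+1)!},\qquad\|e_r\|=o(r^{m-1/2}).$$
We have $F(M_rv)=F(v_r)+\nabla F(v_r)\cdot e_r+O(|e_r|^2)$. The first term contributes a smooth function of $r^2$, and the third contributes $o(r^{2m-1})$. For the second, expand
$$\nabla F(v_r)=\sum_{2j\le m-1}r^{2j}a_j+O(r^m),$$
where $a_j$ is a smooth function of $v,\dots,\partial^{2j}v$. The error contributes $o(r^{2m-1})$, and $E\int\psi a_j\cdot v_r$ is a polynomial in $r^2$. It remains to show that
$$r^{2j}E\int\psi a_j\cdot M_rv=\frac{r^{2j}}2\int_0^1\big(\gamma(sr)+\gamma(-sr)\big)\,ds$$
is admissible, where $\gamma(t)=E\int\psi a_j(x)\cdot v(x+t\theta)\,dx$.

Let $l=m-1-2j$, $n=l+m-1$, $b=(-\partial)^l(\psi a_j)$ and $w=\partial^{m-1}v$. Then $\gamma\in C^n$, with $\gamma^{(n)}(t)=E\int b(x)\cdot w(x+t\theta)\,dx$. The field $b$ is a smooth function of $x,v,\dots,\partial^{m-1}v$ with compact support in $x$. Hence $\|b(\cdot+t\theta)-b\|^2=o(|t|)$, and
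$$\gamma^{(n)}(t)+\gamma^{(n)}(-t)-2\gamma^{(n)}(0)=-E\int\big(b(\cdot+t\theta)-b\big)\cdot\big(w(\cdot+t\theta)-w\big)=o(|t|).$$
Since $n$ is even, $\gamma(t)+\gamma(-t)$ is an even polynomial plus $o(|t|^{n+1})$. Finally, $2j+n+1=2m-1$. □

**5. Stochastic flows.** Now let $d\ge2$. If $d$ is odd, take $m=(d-1)/2$. If $d$ is even, let $m\ge1$ be arbitrary. We look for a random velocity field under which the two-point motion gives $G$ no drift.

PROPOSITION 5.1. *Let $\mathbb B\subset\Omega$ be a ball with center $x_0$. There are vector fields $V_1,V_2,\ldots\in C^m(\mathbb R^d;\mathbb R^d)$, vanishing outside a common compact subset of $\mathbb B$, such that with $\mathcal C(x,y)=\sum_iV_i(x)V_i(y)^\top$:*

(a) *$\mathcal C(x,x)=c(x)I$, where $c$ is continuous and $c(x_0)>0$;*

(b) *$\mathcal C(x,y):\nabla_x\nabla_yG(x,y)=0$ for $x\ne y$ in $\Omega$;*

(c) *for $|\beta|\le m$, one has $\sum_i|\partial^\beta V_i(x)|^2\le C$ and $\sum_i|\partial^\beta V_i(x)-\partial^\beta V_i(y)|^2\le C|x-y|$.*

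PROOF. Translate $x_0$ to $0$ and let $J=\nabla_x\nabla_yH$. Replacing $\Omega$ by $\Omega/\eta$ replaces $J$ by $\eta^dJ(\eta x,\eta y)$, and the assertion is invariant under dilation. So we may assume that $\mathbb B\supset\mathbb B_3$ and that each derivative of $J$ is $O(\eta^d)$ on $\mathbb B_2\times\mathbb B_2$, with $\eta$ as small as we please.

*Step 1: The kernel.* Let $z=x-y$ and $\sigma=(d-1)/|S^{d-1}|$, so that $z\cdot\nabla^2N(z)z=\sigma|z|^{2-d}$. Define
$$M(x,y)=\sigma I+|z|^{d-2}\big\{(z\cdot Jz)I-(\operatorname{tr}J)\,zz^\top\big\}.$$
This matrix is symmetric and is unchanged when $x$ and $y$ are exchanged. Direct computation gives
$$M:\nabla^2N(z)=-\sigma\operatorname{tr}J,\qquad M:J=\sigma\operatorname{tr}J .$$
Since $\nabla_x\nabla_yG=-\nabla^2N(z)-J$, it follows that $M:\nabla_x\nabla_yG=0$.

Put $s=m+(d+1)/2$, $\langle p\rangle=(1+|p|^2)^{1/2}$ and $k_s(z)=\int e^{ip\cdot z}\langle p\rangle^{-2s}dp$. Choose $\varphi\in C_c^\infty(\mathbb B_1)$ with $\varphi(0)\ne0$, and set
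$$\mathcal C(x,y)=\varphi(x)\varphi(y)\,k_s(z)\,M(x,y).$$
This kernel satisfies (a) and (b).

*Step 2: Positivity.* For $f\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, let
$$g=\varphi f,\qquad\mathfrak c(f)=\iint f(x)\cdot\mathcal C(x,y)f(y)\,dx\,dy,\qquad\|g\|_{-s}^2=\int|\hat g|^2\langle p\rangle^{-2s}dp .$$
The term $\sigma I$ contributes $\sigma\|g\|_{-s}^2$ to $\mathfrak c(f)$. Take $\chi\in C_c^\infty(\mathbb B_2)$ equal to 1 on $\mathbb B_1$. The rest of $\mathfrak c(f)$ is a finite sum of terms
$$\pm\iint\zeta(x,y)\,w(x-y)\,g_i(x)g_j(y)\,dx\,dy,\qquad w(z)=k_s(z)\,\chi(z/2)|z|^{d-2}z_az_b,$$
where $\zeta$ is $\chi(x)\chi(y)$ times an entry of $J$.

We claim that the Fourier transform of $\chi(z/2)|z|^{d-2}z_az_b$ is $O(\langle p\rangle^{-2s})$. For even $d$, this function is smooth. For odd $d$, it is a cutoff of a function homogeneous of degree $d$ and smooth off $0$. Its transform is then $O(\langle p\rangle^{-2d})$, and $s=d$. This is the only point at which the parity of $d$ restricts $m$.

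Since $2s>d$, the bound $O(\langle p\rangle^{-2s})$ is preserved under convolution. So $|\hat w|\le C\langle p\rangle^{-2s}$, and $w(x-y)$ defines a bounded bilinear form on $H^{-s}$. Expand $\zeta$ as a Fourier integral and use $\|e^{ip\cdot x}g\|_{-s}\le C\langle p\rangle^s\|g\|_{-s}$. Each term is then at most
$$C\|g\|_{-s}^2\iint|\hat\zeta(p,p')|\langle p\rangle^s\langle p'\rangle^s\,dp\,dp'\le C\eta^d\|g\|_{-s}^2 .$$
For small $\eta$, therefore, $0\le\mathfrak c(f)\le C\|f\|_{-s}^2$.

*Step 3: The vector fields.* Extend $\mathfrak c$ to $H^{-s}$ and write $\mathfrak c(f)=\|Rf\|_{-s}^2$ with $R$ bounded. The coordinates of $Rf$ in an orthonormal basis have the form $\langle f,V_i\rangle$ with $V_i\in H^s\subset C^m$. Thus
$$\sum_i\langle f,V_i\rangle^2=\mathfrak c(f)\le C\|f\|_{-s}^2 .$$
Polarizing and taking point masses for $f$ gives $\mathcal C(x,y)=\sum_iV_i(x)V_i(y)^\top$. In particular, every $V_i$ vanishes where $\varphi$ does. Taking derivatives of point masses gives (c), because for $|\beta|\le m$, $\|\partial^\beta\delta_x\|_{-s}$ is a finite constant and
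$$\|\partial^\beta\delta_x-\partial^\beta\delta_y\|_{-s}^2\le\int\min(4,|p|^2|x-y|^2)\langle p\rangle^{-d-1}dp\le C|x-y| .\qquad\square$$

By the Cauchy–Schwarz inequality, (c) places $\mathcal C$ in Kunita's class of local characteristics of regularity $(m,1/2)$. We can then use the following result.

THEOREM 5.2: KUNITA 1990, THEOREMS 3.3.3 AND 4.6.5. *Let the $V_i$ satisfy Proposition 5.1(c) with $m\ge1$, and let $W^i$ be independent Brownian motions. The Itô equation*
$$\Phi_t(x)=x+\sum_i\int_0^tV_i(\Phi_r(x))\,dW^i_r$$
*has a solution consisting a.s. of $C^m$-diffeomorphisms of $\mathbb R^d$. It is continuous in $t$ with values in $C^{m,\alpha}_{\rm loc}$ for every $\alpha<1/2$, and the equation may be differentiated up to $m$ times in $x$.*

**6. Effective coefficients.** We first dispose of isotropic media. No regularity of $a$ or of $\partial\Omega$ is needed.

THEOREM 6.1. *Let $d\ge2$. If $A=aI$ has an effective coefficient, then $A$ is trivial.*

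PROOF. By Proposition 3.1, the effective coefficient is $B=bI$ with $1/b=E\{1/a\}$. Fix $u\in C_c^\infty(\Omega)$, and let $h=L_Bu$ and $u_\xi=G_Ah$. Then $E\{u_\xi\}=u$, and
$$E\int\frac{|a\nabla u_\xi-b\nabla u|^2}{a}=E\langle h,u_\xi\rangle-2E\langle h,u_\xi\rangle+\langle h,u\rangle=0 .$$
So $(b/a)\nabla u$ is a.s. a gradient. Choose $u$ equal to the coordinate $x_i$ on a ball with closure in $\Omega$. On that ball, $\partial_j(b/a)=0$ for $j\ne i$. Let $i$ vary and cover $\Omega$ by countably many such balls. Since $d\ge2$ and $\Omega$ is connected, $b/a$ is a.s. constant in $x$. □

The next theorem allows arbitrary anisotropy and arbitrary contrast.

THEOREM 6.2: RIGIDITY IN ODD DIMENSIONS. *Let $d\ge3$ be odd, $\Omega$ a bounded Lipschitz domain, and $\Lambda\ge1$. There is $\varepsilon>0$ with the following property. Let $A$ be a random conductivity on $\mathbb R^d$ with constant $\Lambda$ and of class $C^{d+3}$, such that for some $\ell>0$,*
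$$|\nabla^jA|\le\ell^{-j},\qquad1\le j\le d+3 .$$
*Suppose $A$ has an effective coefficient $B$ on $\Omega$. Then on each connected component of $\{x\in\Omega\mid\operatorname{dist}(x,\partial\Omega)<\varepsilon\ell\}$, one has $A(\xi,\cdot)=\lambda(\xi)B$ a.s. for some random scalar $\lambda$.*

PROOF. By Proposition 3.1 we may take $B$ of class $C^1$. Fix $y$ with $r=\operatorname{dist}(y,\partial\Omega)<\varepsilon\ell$, and let $Q$ be $L_B$ frozen at $y$. Define a random distribution $u$ by $\langle u,f\rangle=(QG_Af)(y)$. For $f\in C_c^\infty(\Omega)$, the functions $G_Af$ are bounded in $C^{2,1/2}$ near $y$, uniformly in $\xi$. Hence
$$E\langle u,f\rangle=(QG_Bf)(y)=f(y),\qquad\text{i.e.,}\quad E\{u\}=\delta_y .\tag{6.1}$$

For each $\xi$, substitute $x=y+r\Lambda^{-1/2}A(\xi,y)^{1/2}x'$. This turns $L_A$ into $\Lambda r^{-2}L_{A'}$, where
$$A'(x')=A(\xi,y)^{-1/2}A(\xi,x)A(\xi,y)^{-1/2}.$$
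The conductivity $A'$ has constant $\Lambda^2$, with $A'(0)=I$ and $|\nabla^jA'|\le C\varepsilon$ for $1\le j\le d+3$. The transformed domain contains $\mathbb B_1$. By the exterior cone condition, it satisfies the hypothesis of Proposition 4.2 with $\kappa$ depending only on $\Omega$ and $\Lambda$. For small $\varepsilon$ that proposition applies. In the new variables, $u$ is a positive multiple of the distribution considered there.

Linear substitutions preserve homogeneity and (4.1). So, for $z\neq0$ in a deterministic neighborhood of $0$,
$$u(y+z)=\sum_{n=-d}^2S_n(z)+w(z),$$
with bounds independent of $\xi$. Moreover $(Qw)(0)\le0$, with equality only if $Q$ is a multiple of $L_A$ frozen at $y$.

The homogeneous components of $Q\sum S_n$ again obey (4.1), so those of even degree are odd functions. For a unit vector $\theta$ and $t\downarrow0$, this gives
$$(Qu)(y+t\theta)+(Qu)(y-t\theta)=\sum_{n\text{ odd}}c_n(\xi)t^n+2(Qw)(0)+O(t^{1/2}).$$
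The sum is finite and the bounds are uniform in $\xi$. The coefficients are measurable, since they can be recovered successively as limits. By (6.1), the left side has expectation zero. Comparing coefficients yields $E\{(Qw)(0)\}=0$, and hence $(Qw)(0)=0$ a.s.

Thus, a.s., there is a scalar $\mu$ with $B(y)=\mu A(y)$ and $\operatorname{div}B(y)=\mu\operatorname{div}A(y)$. Necessarily $\mu=\operatorname{tr}B/\operatorname{tr}A$, which is a positive $C^1$ function. By continuity, both identities hold a.s. for all $y$ in the layer simultaneously. Differentiating the first and subtracting the second gives $A\nabla\mu=0$. So $\mu$ is constant on each component. □

COROLLARY 6.3. *Under the hypotheses of Theorem 6.2, $A$ is trivial on $\Omega$ in each of the following cases:*

(a) *$\varepsilon\ell>\operatorname{diam}\Omega$;*

(b) *the realizations of $A$ are real analytic in $\Omega$;*

(c) *the law of $A$ is invariant under translations of $\mathbb R^d$.*

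*In case* (c), *$A$ is a.s. constant in $x$.*

PROOF. In case (a), the layer is all of $\Omega$. Otherwise, fix a component $O$ of the layer. In case (b), the fields $A(\xi,\cdot)/\lambda(\xi)$ agree on $O$, hence on $\Omega$.

In case (c), $E\{A\}=E\{\lambda\}B$ on $O$, so $B$ equals a constant matrix $B_0$ there. For $x\in O$, a.s. $A(x)$ is a multiple of $B_0$ and $\nabla A(x)=0$. By stationarity this holds at every $x\in\mathbb R^d$, and continuity completes the proof. □

Theorem 1.1(b) follows from case (a). We turn to deformations, for which $\Omega$ may be any bounded domain. For $\Phi$ of class $C^m$, let
$$\omega(z)=E\int|D^m\Phi(x+z)-D^m\Phi(x)|^2dx .$$

THEOREM 6.4. *Let $d=2m+1\ge3$, and let $\Phi$ be a random deformation of class $C^m$ such that $I$ is the effective coefficient of $A_\Phi$. If $\omega(t\theta)=o(|t|)$ for one unit vector $\theta$, then $\Phi$ is a.s. the identity.*

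PROOF. Let $v=\theta\cdot\nabla\Phi$, so that $\Phi(x+r\theta)-\Phi(x-r\theta)=2rM_rv(x)$. Since $\Phi^{-1}$ is uniformly Lipschitz, $|M_rv|\ge c>0$. Choose a smooth $F$ with bounded derivatives that agrees with $N$ outside $\mathbb B_c$. The function $N$ is homogeneous of degree $1-2m$. So for $\psi\in C_c^\infty(\Omega)$ and small $r>0$, (3.1) gives
$$(2r)^{1-2m}\Big(E\int\psi F(M_rv)-N(\theta)\int\psi\Big)=\int\psi\Big[E\{H(\Phi(x+r\theta),\Phi(x-r\theta))\}-H(x+r\theta,x-r\theta)\Big]dx .$$
By Lemma 4.3, the left side is a finite sum of odd powers of $r$, plus $o(1)$. The right side has a finite limit as $r\downarrow0$, and this limit must therefore be zero. Since $\psi$ is arbitrary,
$$E\{H(\Phi x,\Phi x)\}=H(x,x)\qquad\text{for all }x\in\Omega.\tag{6.2}$$

Fix $x\in K$, and let $\mu$ be the law of $\Phi x$ minus $\delta_x$. This signed measure is supported in $K$. Since $\Phi y=y$ for $y\notin K$, (3.1) shows that the potential $\int G(x',\cdot)\,\mu(dx')$ vanishes on $\Omega\setminus K$. So $\mu$ is the Laplacian of a function with compact support in $\Omega$, and it annihilates every function harmonic in $\Omega$. In particular, $E\{H(\Phi x,x)\}=H(x,x)$. Together with (6.2), this gives
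$$E\{H(\Phi x,\Phi x)-2H(\Phi x,x)+H(x,x)\}=0 .$$
By Lemma 3.2, $\Phi x=x$ a.s. Continuity in $x$ completes the proof. □

The last theorem shows that $o(|t|)$ cannot be replaced by $O(|t|)$, and that in even dimensions no finite order of differentiability forces rigidity.

THEOREM 6.5: NONTRIVIAL EFFECTIVE COEFFICIENTS. *Suppose that $d=2m+1\ge3$, or that $d$ is even and $m\ge1$ is arbitrary. Let $\mathbb B\subset\Omega$ be a ball, $0<\alpha<1/2$ and $\varepsilon>0$. There is a random deformation $\Phi$ of class $C^m$, with $K\subset\mathbb B$, such that*
$$\|\Phi-\mathrm{id}\|_{C^{m,\alpha}}\le\varepsilon\quad\text{a.s.},\qquad\omega(z)=O(|z|),$$
*and $A_\Phi$ is nontrivial with effective coefficient $I$.*

PROOF. Take $\varepsilon$ so small that the stated bound implies $|D\Phi-I|\le1/2$. Let $\Phi_t$ be the flow of Theorem 5.2 for the fields of Proposition 5.1. It is the identity outside their common compact support $K$. Define
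$$\tau=1\wedge\inf\{t\mid\|\Phi_t-\mathrm{id}\|_{C^{m,\alpha}}\ge\varepsilon\},\qquad\Phi=\Phi_\tau .$$
By continuity, $\tau>0$ a.s., and $\Phi$ is a random deformation with the required bound.

Fix $x\ne y$ in $\Omega$, and let $X_t=\Phi_t(x)$ and $Y_t=\Phi_t(y)$. Up to time $\tau$, these points stay in a compact subset of $\Omega$ and at distance at least $|x-y|/2$. By Itô's formula, the drift of $G(X_t,Y_t)$ is
$$\tfrac12c(X_t)\Delta_xG+\tfrac12c(Y_t)\Delta_yG+\mathcal C(X_t,Y_t):\nabla_x\nabla_yG=0 .$$
So $G(X_{t\wedge\tau},Y_{t\wedge\tau})$ is a bounded martingale, and (3.1) follows.

Next, for $|x-y|\le1$, let $e(t)=E|D^m\Phi_{t\wedge\tau}(x)-D^m\Phi_{t\wedge\tau}(y)|^2$. The Itô isometry gives
$$e(t)=E\int_0^{t\wedge\tau}\sum_i|D^m(V_i\circ\Phi_r)(x)-D^m(V_i\circ\Phi_r)(y)|^2dr\le C\int_0^t\big(|x-y|+e(r)\big)dr .$$
The inequality uses the chain rule, Proposition 5.1(c), and the bound on $\Phi_r$ before $\tau$. By Gronwall's lemma, $e(1)\le C|x-y|$. Integrating over a neighborhood of $K$ yields $\omega(z)=O(|z|)$.

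Finally, suppose that $A_\Phi$ is trivial. It equals $I$ outside $K$, so it is deterministic, and by Proposition 3.1 it equals $I$ everywhere. The components of $\Phi$ solve $L_{A_\Phi}\Phi_i=0$. They are then harmonic and agree with $x_i$ outside $K$, so $\Phi=\mathrm{id}$ a.s. This contradicts
$$E|\Phi(x_0)-x_0|^2=d\,E\int_0^\tau c(\Phi_t(x_0))\,dt>0 .\qquad\square$$

Since $A_\Phi$ is a smooth function of $D\Phi$, Theorem 6.5 with $m=k+1$ gives Theorem 1.1(c). For $d=3$ and $m=1$, a uniform $C^\alpha$ bound on $D\Phi$ implies $\omega(z)=O(|z|^{2\alpha})$. Theorem 1.3 therefore follows from Theorems 6.4 and 6.5.
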